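\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\DD{\mathbb{D}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\toP{\stackrel{p}{\longrightarrow}}
\def\eqd{\stackrel{d}{=}}
\def\wh#1{\widehat{#1}}

\title{Consistency of quasi-process M-estimators\\ by deletion of shared increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shimizu and Shiraishi that M-estimators built from randomly permuted increments of a L\'evy process are consistent. On a fixed horizon, the increments shared by two permuted paths have vanishing total duration. Deleting them from one path barely moves that path and makes it independent of the other. This observation handles the Monte Carlo error and the sampling error together, without conditional permutation averages, U-statistics or variance inequalities. No hypothesis is added. The same proof applies to non-uniform and deterministic permutations under an overlap condition, which is also necessary for the underlying law of large numbers.
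\begin{flushleft}
{\it Keywords:} M-estimation; L\'evy processes; quasi-process; random permutations; coupling.\\
{\it MSC2020:} {\bf 62G20}; 60G51, 62G09.
\end{flushleft}
\end{abstract}

\section{Introduction}\label{sec:intro}

Exercise thresholds in finance and dividend barriers in insurance are chosen by optimizing an expectation over the paths of a process. Let $X$ be a real L\'evy process with $X_0=u$ and path law $P$, and let $h_\theta$, $\theta\in\Theta\subset\R^d$, be path functionals. The target is
\[
 \theta_0=\arg\min_{\theta\in\Theta}Ph_\theta,\qquad Ph_\theta=\E[h_\theta(X)].
\]
The data are $n$ increments of one trajectory, observed with spacing $h_n$ up to time $T_n=nh_n$.

Shimizu and Shiraishi~\cite{ss} shuffle these increments $a_n$ times and replace $P$ by the empirical measure $P_n$ of the resulting \emph{quasi-processes}; see \cite{ss23} for an application to dividend barriers. Their main result, \cite[Theorem~4.1]{ss}, is the consistency of the minimizer of $P_nh_\theta$. The difficulty is that all the quasi-processes are made from the same data. The proof in \cite{ss} introduces the average $\wh P_n$ over all $n!$ permutations and establishes two uniform laws of large numbers. The first, for $P_n-\wh P_n$, uses a conditional variance bound. For the second, concerning $\wh P_n-P$, the average is written as a U-statistic of growing order. Its variance is bounded by a block representation, which goes back to Hoeffding~\cite{h63}, and its bias is treated by a separate weak convergence theorem.

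\medskip\noindent
\textbf{Our contribution.} We replace this decomposition by one coupling. Pick two of the $a_n$ quasi-processes at random. The increments that both use on $[0,T]$ have expected total duration at most
\[
 \frac{T}{a_n}+\frac{T^2}{T_n}.
\]
Laid end to end, these increments are distributed as a short initial piece of $X$. Right-continuity at time zero therefore allows us to delete them from one of the two paths, after which the paths are independent. This gives $P_nf\to Pf$ directly.

\medskip\noindent
\textbf{Theoretical background.} Proving a law of large numbers by studying two replicates is an idea of Hoeffding~\cite{h52}; see also Chung and Romano~\cite{cr13} and B\"ucher and Kojadinovic~\cite{bk19}. That idea reduces the problem to asymptotic independence, which is what the deletion supplies here. The discretization lemma below and the final passage to minimizers are classical (Billingsley~\cite[Section~12]{b99}; van der Vaart~\cite[Section~5.2]{v98}). Both also occur in \cite{ss}, and we prove both. Among related works, Kallenberg~\cite{k73} gives convergence criteria for processes with exchangeable increments, Perko~\cite[Chapter~7]{p25} obtains joint Gaussian limits of shuffled random walks, and Kim and Kim~\cite{kk26} use the overlap of two resamples to study non-uniform permutation tests. We do not use their results.

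\medskip
Section~\ref{sec:quasi} recalls the estimator. Sections~\ref{sec:weak} and~\ref{sec:consist} contain the whole proof of consistency. Section~\ref{sec:normal} records the companion normality theorem, Section~\ref{sec:example} treats other resampling schemes, and Section~\ref{sec:conclude} concludes.

\subsection*{Notation}
\begin{itemize}
\item The symbols $\toP$, $\leadsto$ and $\eqd$ denote convergence in probability, convergence in law and equality in law, for data and permutations jointly.
\item $\DD_T$ and $\DD_\infty$ are the spaces of c\`adl\`ag paths on $[0,T]$ and $[0,\infty)$. A functional on $\DD_T$ acts on longer paths by restriction. With $\|x\|_T=\sup_{t\le T}|x_t|$, the $J_1$ topology on $\DD_T$ is given by the metric
\[
 \varrho_T(x,y)=\inf_\lambda\max\{\|x\circ\lambda-y\|_T,\ \|\lambda-\mathrm{id}\|_T\}\le\|x-y\|_T,
\]
where $\lambda$ runs over the increasing homeomorphisms of $[0,T]$.
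\item $[m]=\{1,\dots,m\}$, $\Lambda_n$ is the set of permutations of $[n]$, and $i[m]=\{i(1),\dots,i(m)\}$ for $i\in\Lambda_n$ and $m\le n$.
\end{itemize}

\section{Quasi-processes and contrast functions}\label{sec:quasi}

Put $\Delta_kX=X_{kh_n}-X_{(k-1)h_n}$ for $k\in[n]$. Sampling is high-frequency and long-term:
\begin{flushleft}
\textbf{(HFLT)}\quad $h_n\to0$ and $T_n=nh_n\to\infty$.
\end{flushleft}

\begin{defn}[\cite{ss}]
The \emph{quasi-process} of $i\in\Lambda_n$ is
\[
 \wh X^n_t(i)=u+\sum_{k\in[n]:\,kh_n\le t}\Delta_{i(k)}X,\qquad t\ge0.
\]
Given independent uniform permutations $I_{n,1},\dots,I_{n,a_n}\in\Lambda_n$, independent of $X$, set
\begin{equation}\label{est}
 P_nf=\frac1{a_n}\sum_{b=1}^{a_n}f\bigl(\wh X^n(I_{n,b})\bigr),
 \qquad \wh\theta_n\in\arg\min_{\theta\in\Theta}P_nh_\theta .
\end{equation}
\end{defn}

Write $X^n=\wh X^n(\mathrm{id})$, so that $X^n_t=X_{h_n\lfloor t/h_n\rfloor}$ for $t\le T_n$. The increments are i.i.d., so renaming $\Delta_{i(k)}X$ as $\Delta_kX$ preserves their joint law. Hence
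\begin{equation}\label{relabel}
 \bigl(\wh X^n(i),\wh X^n(j)\bigr)\eqd\bigl(X^n,\wh X^n(i^{-1}\circ j)\bigr),
 \qquad i,j\in\Lambda_n .
\end{equation}

\section{Weak convergence of the empirical measure}\label{sec:weak}

\begin{lemma}\label{lem:disc}
Under (HFLT), $\varrho_T(X^n,X)\to0$ almost surely for each $T\in(0,\infty)$.
\end{lemma}

\begin{proof}
Almost surely $X$ has no jump at $T$. Fix such a path and $\varepsilon>0$. Since the path is c\`adl\`ag, there are $0=s_0<\dots<s_r=T$ such that it oscillates by at most $\varepsilon$ on each of the cells $[s_0,s_1),\dots,[s_{r-1},s_r]$. For large $n$, moving each interior $s_j$ to $h_n\lceil s_j/h_n\rceil$ and interpolating linearly defines an increasing homeomorphism $\lambda$ of $[0,T]$ with $\|\lambda-\mathrm{id}\|_T\le h_n$. For $0<j<r$,
\[
 t\ge s_j\iff\lambda(t)\ge h_n\lceil s_j/h_n\rceil
 \iff h_n\lfloor\lambda(t)/h_n\rfloor\ge s_j .
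\]
Thus $t$ and $h_n\lfloor\lambda(t)/h_n\rfloor$ lie in the same cell, and $\|X^n\circ\lambda-X\|_T\le\varepsilon$.
\end{proof}

\begin{thm}\label{thm:lln}
Assume (HFLT) and $a_n\to\infty$. Let $T\in(0,\infty)$, and let $f:\DD_T\to\R$ be bounded, measurable and almost surely continuous at $X|_{[0,T]}$. Then $P_nf\to Pf$ in $L^2$.
\end{thm}

\begin{proof}
We may assume $Pf=0$ and $T_n\ge T$. Choose two positions in the list $I_{n,1},\dots,I_{n,a_n}$ uniformly, independently of each other and of everything else. Call their entries $I$ and $J$, and put $K=I^{-1}\circ J$. By \eqref{relabel},
\begin{equation}\label{square}
 \E[(P_nf)^2]=\E\bigl[f(\wh X^n(I))f(\wh X^n(J))\bigr]
 =\E\bigl[f(X^n)f(\wh X^n(K))\bigr].
\end{equation}

Let $m=\lfloor T/h_n\rfloor$. On $[0,T]$, the paths $X^n$ and $\wh X^n(K)$ share the increments indexed by $S=[m]\cap K[m]$, and $|S|=|I[m]\cap J[m]|$. The two positions coincide with probability $1/a_n$. Otherwise $I[m]$ and $J[m]$ are independent uniform $m$-subsets of $[n]$. Therefore
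\begin{equation}\label{overlap}
 \E[h_n|S|]\le h_n\Bigl(\frac m{a_n}+\frac{m^2}n\Bigr)
 \le\frac T{a_n}+\frac{T^2}{T_n}\longrightarrow0 .
\end{equation}

Let $Y^n$ be the path $X^n$ with the increments indexed by $S$ replaced by zero. Given $K$, the deleted increments have the joint law of $\Delta_1X,\dots,\Delta_{|S|}X$. So
\[
 \|X^n-Y^n\|_T\eqd\max_{0\le k\le|S|}|X_{kh_n}-u|
 \le\sup_{t\le h_n|S|}|X_t-u|\toP0,
\]
by \eqref{overlap} and the right-continuity of $X$ at $0$. By Lemma~\ref{lem:disc}, both $X^n$ and $Y^n$ then converge to $X$ in probability in $\DD_T$. Hence both $f(X^n)$ and $f(Y^n)$ converge to $f(X)$ in probability and, being bounded, in $L^1$.

Given $K$, the paths $Y^n$ and $\wh X^n(K)$ are independent on $[0,T]$, because they use disjoint sets of increments. The second has the law of $X^n$ whatever the value of $K$. Thus \eqref{square} gives
\begin{align*}
 \E[(P_nf)^2]&=\E\bigl[f(Y^n)f(\wh X^n(K))\bigr]+o(1)\\
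 &=\E[f(Y^n)]\,\E[f(X^n)]+o(1)\longrightarrow(Pf)^2=0.\qedhere
\end{align*}
\end{proof}

\section{Main results for M-estimation}\label{sec:main}

\subsection{Consistency}\label{sec:consist}

The following is \cite[Theorem~4.1]{ss}. That statement also asks $h_{\theta,T}$ to satisfy \eqref{lip}; we need only its boundedness.

\begin{thm}\label{thm:consist}
Let (HFLT) hold, let $a_n\to\infty$, and let $\Theta\subset\R^d$ be compact. Assume the following.
\begin{itemize}
\item[(i)] Each $h_\theta$ is measurable, and there are $M,L<\infty$ such that, for all $x,\theta,\theta'$,
\begin{equation}\label{lip}
 |h_\theta(x)|\le M,\qquad |h_\theta(x)-h_{\theta'}(x)|\le L|\theta-\theta'|.
\end{equation}
\item[(ii)] Along a sequence of horizons $T\to\infty$ there are bounded measurable $h_{\theta,T}:\DD_T\to\R$, each almost surely $J_1$-continuous at $X|_{[0,T]}$, with
\[
 \eta_T:=\sup_{x,\theta}|h_\theta(x)-h_{\theta,T}(x)|\longrightarrow0 .
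\]
\item[(iii)] For every $\varepsilon>0$,
\[
 \gamma_\varepsilon:=\inf_{\theta\in\Theta:\,|\theta-\theta_0|\ge\varepsilon}Ph_\theta-Ph_{\theta_0}>0 .
\]
\end{itemize}
Then $\wh\theta_n\toP\theta_0$ for every measurable choice of minimizer in \eqref{est}.
\end{thm}

\begin{proof}
For fixed $\theta$, Theorem~\ref{thm:lln} applied to $h_{\theta,T}$ gives $\limsup_n\E|(P_n-P)h_\theta|\le2\eta_T$, so $\E|(P_n-P)h_\theta|\to0$. If $N$ is a finite $\delta$-net of $\Theta$, then
\[
 D_n:=\sup_{\theta\in\Theta}|(P_n-P)h_\theta|\le2L\delta+\sum_{\theta\in N}|(P_n-P)h_\theta| .
\]
The supremum is measurable by continuity in $\theta$. As $\delta$ is arbitrary, $\E D_n\to0$. Minimality gives $Ph_{\wh\theta_n}-Ph_{\theta_0}\le2D_n$, and so
\[
 \P(|\wh\theta_n-\theta_0|\ge\varepsilon)\le\P(2D_n\ge\gamma_\varepsilon)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{remark}
We have not used \cite[Theorem~3.1]{ss}, which states that $\wh X^n(i_n)\leadsto X$ in $\DD_\infty$ for any permutations $i_n$ independent of $X$. It follows from \eqref{relabel}, which gives $\wh X^n(i_n)\eqd X^n$, and from Lemma~\ref{lem:disc} at all integer horizons, which gives $X^n\to X$ almost surely in $\DD_\infty$ (see \cite[Section~16]{b99}).
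\end{remark}

\subsection{Asymptotic normality}\label{sec:normal}

For completeness we include \cite[Theorem~4.2]{ss}, whose hypotheses are phrased in terms of $\wh P_nf=(n!)^{-1}\sum_{i\in\Lambda_n}f(\wh X^n(i))$. The argument is the usual Taylor expansion, as in \cite{ss}, but convergence of the Hessian is needed only at $\theta_0$.

\begin{thm}
Let $\wh\theta_n\toP\theta_0$, an interior point of $\Theta$. For $\theta$ near $\theta_0$, let $h_\theta(x)$ have a bounded gradient $s_\theta(x)$ and a bounded Lipschitz Hessian $H_\theta(x)$ in $\theta$, with constants independent of $x$. Let $V=PH_{\theta_0}$ be positive definite, and assume that for some deterministic $b_n\to\infty$,
\[
 \wh P_nH_{\theta_0}\toP V,\qquad b_n\wh P_ns_{\theta_0}\leadsto N(0,\Omega),\qquad b_n^2/a_n\to0 .
\]
Then $b_n(\wh\theta_n-\theta_0)\leadsto N(0,V^{-1}\Omega V^{-1})$.
\end{thm}

\begin{proof}
Given $X$, the variable $P_nf$ is an average of $a_n$ i.i.d.\ terms with mean $\wh P_nf$. For bounded $f$ this gives $(P_n-\wh P_n)f=O_p(a_n^{-1/2})=o_p(b_n^{-1})$. Hence $P_nH_{\theta_0}\toP V$ and $b_nP_ns_{\theta_0}\leadsto N(0,\Omega)$. With probability tending to one,
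\[
 0=P_ns_{\wh\theta_n}=P_ns_{\theta_0}
 +\bigl\{P_nH_{\theta_0}+O(|\wh\theta_n-\theta_0|)\bigr\}(\wh\theta_n-\theta_0).
\]
The matrix in braces converges to $V$ in probability, so Slutsky's theorem applies.
\end{proof}

\section{Examples of other resampling schemes}\label{sec:example}

In the proof of consistency, the law of the permutations and the condition $a_n\to\infty$ entered only through \eqref{overlap}. Now let $(I_{n,1},\dots,I_{n,a_n})$ be any list of permutations independent of $X$, possibly deterministic. With $m=\lfloor T/h_n\rfloor\le n$, its mean overlap on $[0,T]$ is
\[
 \omega_n(T):=\E[h_n|S|]=\frac{h_n}{a_n^2}\sum_{b,c=1}^{a_n}\E\bigl|I_{n,b}[m]\cap I_{n,c}[m]\bigr| .
\]

\begin{prop}\label{prop:sharp}
Assume (HFLT). If $\omega_n(T)\to0$, then the conclusion of Theorem~\ref{thm:lln} holds at horizon $T$. If $\omega_n(T)\to0$ for every $T$, then Theorem~\ref{thm:consist} holds for this list. Conversely, if $X$ is not deterministic and $P_nf\toP Pf$ for every bounded continuous $f$ on $\DD_T$, then $\omega_n(T)\to0$.
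\end{prop}

\begin{proof}
Only the converse remains to be proved. Write $\E e^{iz(X_t-u)}=e^{t\psi(z)}$. Since $X$ is not deterministic, $\kappa=-2\,\mathrm{Re}\,\psi(z)>0$ for some $z$. The real and imaginary parts of $f(x)=e^{iz(x_T-u)}$ are bounded and continuous on $\DD_T$, so $\E|P_nf|^2\to|Pf|^2=e^{-\kappa T}$. In $\wh X^n_T(I)-\wh X^n_T(J)$ the shared increments cancel, leaving $m-|S|$ increments with each sign. Therefore
\[
 \E|P_nf|^2=\E\bigl[e^{-\kappa h_n(m-|S|)}\bigr]\ge e^{-\kappa T}\bigl(1+\kappa\,\omega_n(T)\bigr),
\]
which forces $\omega_n(T)\to0$.
\end{proof}

For example, take the $n$ cyclic shifts of $[n]$. Each index lies in exactly $m$ of the sets $I_{n,b}[m]$, so $\omega_n(T)=h_nm^2/n\le T^2/T_n$. The estimator is then consistent without any randomization. In contrast, the sparse permutations of \cite[Section~5.2]{ss} fix each index with probability at least $1-\varepsilon_n$. If $\varepsilon_n\to0$, then $\omega_n(T)\ge h_nm(1-2\varepsilon_n)\to T$, in agreement with the inconsistency found there.

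\section{Concluding remarks}\label{sec:conclude}

Consistency of the quasi-process estimator rests on one quantity, the time shared by two quasi-processes. The conditions $a_n\to\infty$ and $T_n\to\infty$ make this time small, and $h_n\to0$ makes each path close in law to $X$.

The deletion argument is qualitative. The block representation in \cite{ss} also yields a variance bound of order $T/T_n$ for $\wh P_nf$, which is not part of the consistency theorem and which we do not recover. As in \cite{ss}, the central limit theorem for the score remains a hypothesis of the normality theorem.

\end{document}
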